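# Sharp Regret and Storage Bounds for Context-Aware Course Recommendation with a Growing Catalog

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hou et al. studied course recommendation as a contextual bandit problem on a binary tree of courses. Rewards are $\alpha$-Hölder in a $d_X$-dimensional context, and the near-optimal courses have dimension $d_C$. Put $p=d_X/\alpha$ and $q=p+d_C$. For a fixed catalog they proved regret $O(T^{\frac{q+2}{q+3}}(\ln T)^{\frac1{q+3}})$ with storage of order $T$. We let an adversary upload courses at any time, and we compete with the best course currently available. Suppose that uploads raise the optimal reward by at most $V$ on average over contexts, and that $S\gtrsim\ln T$ bits can be stored. Our algorithm has regret
$$O\Big(T^{\frac{q+1}{q+2}}+V^{\frac1{q+3}}T^{\frac{q+2}{q+3}}+T\big(\tfrac{\ln S}{S}\big)^{1/p}\Big),$$
with no hidden logarithms and without knowing $d_C$ or $V$. All three terms are optimal up to constants when $d_C>0$ and the tree has dimension at least $d_C+1$.

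## I. Introduction

A platform for massive open online courses (MOOCs) must choose a course for each arriving student, and it sees feedback only on that choice. Preferences vary between students. New courses keep appearing, so the best choice changes. The catalog is also too large for the platform to keep statistics on every course for every type of student.

Hou et al. [1] proposed the Reformational Hierarchical Trees (RHT) algorithm for this problem. With $p=d_X/\alpha$ and $q=p+d_C$, their main theorem is
$$\mathbb E[R(T)]=O\Big(L_X^{\frac p{q+3}}\,T^{\frac{q+2}{q+3}}(\ln T)^{\frac1{q+3}}\Big).\tag{1}$$
The benchmark in (1) does not move when courses are uploaded, and RHT stores one new node per round. For a fixed catalog and Lipschitz rewards, a better exponent is already known. Contextual zooming [6] has regret $\widetilde O(T^{\frac{q+1}{q+2}})$ and stores $O(T^{\frac q{q+2}})$ balls.

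We improve on both results with an algorithm called Audited Hierarchical Trees (AHT).

- **Fixed catalog.** AHT has regret $O(T^{\frac{q+1}{q+2}})$, with no logarithm, using $O(T^{\frac p{q+2}}\ln T)$ bits.
- **Growing catalog.** Under arbitrary uploads, AHT satisfies (1) without its logarithm against the moving benchmark. It adapts to every intermediate amount of growth. Contexts and uploads may depend on the past.
- **Every storage budget.** Theorem 1 bounds the regret for all $S\gtrsim\ln T$.
- **Optimality.** Theorems 2 and 3 match this bound up to constants, apart from two cases stated in Section VII. In particular, the exponent in (1) is too large for a fixed catalog but is exactly right for a growing one.

Section II discusses earlier work and Section III gives the model. Section IV presents AHT and its regret bound. Section V proves the regret lower bound, Section VI treats storage, and Section VII concludes.

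## II. Related Works

Regret bounds in terms of the near-optimality or zooming dimension come from [2], [3]. Our smoothness assumption on the tree is that of Grill et al. [4]. Contexts are treated by uniform partitions in [5], by adaptive partitions in [6], and by a general reduction in [7]. For finitely many arms, MOSS [8] removes the logarithm from the regret. On a uniform grid, however, it pays for the full dimension of the arm space and stores statistics for every grid point.

Liau et al. [9] study finite-armed bandits in constant space. The closest work on storage is that of Zhu and Huang [10]. Without contexts or uploads, they attain the zooming rate up to logarithms with $O(\ln T)$ bits. Lyu and Huang [11] add batch constraints. We take from [9], [10] the idea of testing arms again rather than remembering them, and from [10] the repeated depth-first traversal. Our rule for leaves shares a testing budget among candidates, in the spirit of streaming best-arm identification [12], [13].

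Changing arm sets appear in sleeping bandits [14], which contextual zooming also covers, and in ballooning bandits [15]. In non-stationary bandits, a variation budget raises the exponent in the same way as our growth term [16], [18], [19]. Running learners at several scales to detect change is an idea from that literature [17].

If $d_C$ and $V$ were known, one could aim at our exponents up to logarithms by running [10] in each context cell and restarting it periodically, as in [16]. Our contribution is to remove the logarithms and the prior knowledge within optimal storage, and to prove matching lower bounds.

## III. Problem Formulation

### A. System Model

The courses form a set $\mathcal C$ indexed by a binary tree. The root is $\mathcal C$, and the two children of a node partition it. The horizon $T\ge2$ is known.

In round $t$ the environment chooses a context $x_t\in[0,1]^{d_X}$ and a nonempty catalog $\mathcal C_t\supseteq\mathcal C_{t-1}$. Both may depend on earlier contexts, recommendations and rewards. The algorithm recommends $c_t\in\mathcal C_t$ and observes $y_t\in[0,1]$ with conditional mean $f(x_t,c_t)$. The function $f$ is fixed and unknown, with values in $[0,1]$. We write $f_t^*(x)=\max_{c\in\mathcal C_t}f(x,c)$ and assume that the maximum is attained. The *gap* of $c$ is $f_t^*(x)-f(x,c)$.

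The catalog is a read-only database. Given a node and a time $s\le t$, it reports whether the node meets $\mathcal C_s$. If so, it returns the node's *representative*, an available course in the node that was fixed when the node first met the catalog. An algorithm *uses $S$ bits* if everything it carries from one round to the next fits in $S$ bits.

### B. Context Model

**Assumption 1.** There are $L_X\ge1$ and $\alpha\in(0,1]$ such that $|f(x,c)-f(x',c)|\le L_X\|x-x'\|^\alpha$ for all $x,x',c$.

Since $d_X\ge1$, we have $q\ge p\ge1$. Let $r_k=(2/3)^k$. For each level $k\ge1$, divide $[0,1]^{d_X}$ into
$$M_k=\big\lceil\sqrt{d_X}\,(8L_X/r_k)^{1/\alpha}\big\rceil^{d_X}$$
equal cubes, called *cells*. On a level-$k$ cell, each of $f(\cdot,c)$ and $f_t^*$ varies by at most $r_k/8$. The center of a cell $P$ is $x_P$.

### C. Course Set Model

**Assumption 2.** There are $k_1\ge1$ and $m\in(0,1)$ with the following property. For all $t$ and $x$ there is an optimal course such that, for all $h$, every course of $\mathcal C_t$ in its depth-$h$ node has gap at most $k_1m^h$.

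**Assumption 3.** There are $K\ge1$ and $d_C\ge0$ such that, for all $t,x,h$, at most $K(k_1m^h)^{-d_C}$ nodes of depth $h$ contain a course of $\mathcal C_t$ with gap at most $k_1m^h$.

Assumption 2 keeps only the case of [1, Assumptions 2 and 3] in which one of the two courses is optimal. Assumption 3 is the count given by [1, Lemma 3].

Throughout, $C,C_0,C_1,\dots$ denote constants that depend only on $d_X,\alpha,k_1,m$. For example, $M_k\le C(L_X/r_k)^p$.

We regroup the tree to match the scales $r_h$. Level $0$ is the root. For $h\ge1$, *level $h$* is the least depth $j$ with $k_1m^j\le r_h/8$. If two levels coincide, each node is its own only child. Every node has at most $B$ children at the next level, where $B\ge2$ depends only on $k_1$ and $m$. For all $t$ and $x$,
$$\#\{\text{level-}h\text{ nodes containing a course of }\mathcal C_t\text{ with gap}\le r_h\}\le CKr_h^{-d_C}.\tag{2}$$
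To see this, apply Assumption 3 at the largest depth $j$ with $k_1m^j\ge r_h$. Level $h$ lies a bounded number of generations below that depth.

### D. The Regret of the Learning Algorithm

The regret is
$$R(T)=\sum_{t=1}^T\big(f_t^*(x_t)-y_t\big).$$

**Definition 1.** The catalog has *growth at most $V\in[0,1]$* if $\int_{[0,1]^{d_X}}(f_T^*-f_1^*)\,dx\le V$ almost surely.

Every catalog has growth at most $1$, and a fixed catalog has growth $0$. Put $V_P=f_T^*(x_P)-f_1^*(x_P)$. Averaging over each cell gives
$$\sum_{P\text{ of level }k}V_P\le M_k\,(V+r_k/4).\tag{3}$$

## IV. Audited Hierarchical Trees

### A. Algorithm of Course Recommendation

AHT is given $T,S,d_X,L_X,\alpha,k_1,m$. It is not given $K$, $d_C$ or $V$.

It runs stages $H=H_0,H_0-1,\dots$, and stage $H$ aims at regret $O(r_H)$ per round. Every cell repeatedly searches the tree. Each search supplies a course for later use and also checks that the cell's earlier estimate was not out of date. Rounds that have not passed this check accumulate as a *debt*. When the debt is too large, AHT moves to the next, less ambitious stage.

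**Preparation.** Let $H_0$ be the largest $H\ge1$ such that
$$r_H\ge T^{-1/2}\quad\text{and}\quad C_1(L_X/r_H)^p\ln(L_X/r_H)\le S/2,$$
where $C_1$ is the constant of Lemma 6. Put $H_0=0$ if there is no such $H$. By maximality,
$$r_{H_0}\le C\big(T^{-1/2}+L_X(\ln S/S)^{1/p}\big).\tag{4}$$

Two simplifications save storage. First, replace $y_t$ by a Bernoulli draw with mean $y_t$. This does not change the expected regret.

Second, if $H_0\ge1$, put $\tau=\lceil Tr_{H_0}/M_{H_0}\rceil$ and take notice of uploads only in rounds $1,\tau+1,2\tau+1,\dots$. The delayed catalogs satisfy the same assumptions. At the center of a level-$H_0$ cell, the optimal reward is nondecreasing and lies in $[0,1]$. The delay therefore lowers it by at most $\tau-1$ in total over all rounds. Hence the benchmark falls by at most
$$Tr_{H_0}/4+(\tau-1)M_{H_0}\le2Tr_{H_0}.\tag{5}$$
In the analysis of AHT, $\mathcal C_t$ denotes the delayed catalog.

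Fix a stage $H\ge1$ and put $\varepsilon=r_H$. For $1\le h\le H$ define
$$\delta_h=(8B)^{-(H-h+1)},\qquad n_h=\lceil256\,r_h^{-2}\ln(1/\delta_h)\rceil,\qquad\pi_h=n_hr_h.$$

**Test.** To test a level-$h$ node at threshold $\theta$, recommend its representative up to $n_h$ times. The test *fails* as soon as the running sum of $\theta-r_h/4-y$ exceeds $\pi_h/16$. It *passes* if this has not happened after $n_h$ samples. We call $\pi_h$ its *price*.

**Scan$(j,\theta)$.** Traverse the nonempty nodes of levels $1,\dots,j$ in depth-first order, testing at threshold $\theta$.

- A node of level $h<j$ is tested once. Its children are visited only if it passes.
- A node of level $j$, called a *leaf*, is tested until it has more failures than passes. It is then *dropped*.
- As soon as the total number of passed leaf tests exceeds the number of dropped leaves, answer YES. Choose one passed leaf test uniformly at random and return its course.
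- If the traversal ends, answer NO.

With $s$ passed leaf tests and $b$ dropped leaves, at most $2s+b$ leaf tests have been completed. Also $s\le b$ until a YES, at which point $s=b+1$. Hence
$$\#\text{leaf tests requested}\le3\,\#\text{leaves visited},\qquad\#\text{leaf tests}\le3s\ \text{ at a YES}.\tag{6}$$

**Search$(k)$.** A search uses throughout the catalog present at its start. Set $a_0=0$ and let $\hat c$ be the root's representative. For $j=1,\dots,k$, run Scan$(j,\theta_j)$ with $\theta_j=a_{j-1}+r_j$.

- After NO, set $a_j=a_{j-1}$.
- After YES, set $a_j=a_{j-1}+r_j/2$ and let $\hat c$ be the returned course.

The output is $(a_k,\hat c)$. The intervals $[a_j,a_j+r_j]$ are nested, so $\theta_j\le1$. The *bill* of the search is the total price of the tests it has requested.

**Blocks.** Each cell of level $k\le H$ divides the rounds assigned to it into blocks of lengths $\lambda_1=1,\lambda_2,\dots$. In the first round of block $i$ it starts Search$(k)$. There are three outcomes.

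- The block *times out* if the bill exceeds $\varepsilon\lambda_i/2$. The search then stops without running the last requested test.
- The block *succeeds* if the search finishes.
- The block *stalls* if it ends with the search still running. That search is discarded.

After a block that timed out, the length doubles. After $3^{H-k}$ consecutive blocks of the same length $\lambda\ge2$ without a timeout, it halves. Otherwise it is unchanged.

Each cell holds an *offer*, consisting of a value and a course. The default offer is $0$ with the root's representative. When a block ends, the offer becomes the output of its search if the block succeeded, and the default otherwise. Let $F_i$ be the value on offer during block $i$. When block $i+1$ ends, block $i$ is *cleared* if block $i+1$ succeeded with output value at most $F_i+2r_k$.

**Algorithm 1 (stage $H$ of AHT).** Reset all cells and set the debt $D=0$. In each round $t$:

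1. Let $F_{k,t}$ be the value offered by the level-$k$ cell containing $x_t$. Put $\Theta_t=\max_{k\le H}(F_{k,t}-r_k/8)$. Let $\hat c_t$ be the course of a maximizing offer.
2. Assign the round to at most one of these cells, choosing level $k$ with probability $w_k=\frac14(\frac34)^{H-k}$.
3. If the chosen cell is running Scan$(j,\theta_j)$ and $\Theta_t\le\theta_j+2r_j$, take the next sample of its current test. In every other case recommend $\hat c_t$.
4. If the round was assigned to level $k$, add $2^{H-k}$ to $D$. If this round clears a block of length $\lambda$, subtract $2^{H-k}\lambda$.
5. If $D>AT$, abandon the stage and start stage $H-1$.

Here $A=4C_2$, where $C_2$ is the constant of Lemma 5. Stage $0$ recommends the root's representative until time $T$.

### B. Regret Analysis of AHT

We first consider one search in a level-$k$ cell $P$. Write $g(c)=f(x_P,c)$, and let $g^*$ be the maximum of $g$ on the search's catalog. Every sample of $c$ has conditional mean within $r_k/8$ of $g(c)$.

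Lemmas 1–3 hold conditionally on the past at the start of the test or search. They allow arbitrary pauses and early termination. An unfinished test neither passes nor fails, and an unfinished scan gives no answer.

Given a threshold $\theta\le1$ and a node of level $h\le k$ with representative $c$, put $\Delta=\theta-g(c)$. Call the node *good* if $\Delta\le r_h/8$ and *bad* if $\Delta>r_h/2$.

**Lemma 1.**

(a) The sum of $\theta-y$ over the samples of a test, finished or not, is at most $\pi_h$.

(b) A good node fails a test with probability at most $\delta_h^2$.

(c) A bad node passes a test with probability at most $\delta_h^{8\Delta^2/r_h^2}\le\delta_h^2$.

*Proof.* The sum in (a) is at most $\pi_h/16+1+\pi_h/4\le\pi_h$.

For the other parts we use the maximal Hoeffding–Azuma inequality. A martingale whose increments lie in predictable intervals of length one rises by $z$ within $n$ steps with probability at most $e^{-2z^2/n}$.

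For a good node, each term $\theta-r_h/4-y$ has nonpositive conditional mean. Failure therefore has probability at most $e^{-n_hr_h^2/128}\le\delta_h^2$.

For a bad node, each term has conditional mean at least $\Delta-3r_h/8$. Passing requires a downward deviation of at least $n_h(\Delta-7r_h/16)\ge n_h\Delta/8$. This has probability at most $e^{-n_h\Delta^2/32}$. ∎

Define the error $e_j$ of scan $j$ as follows. If it answers NO although $g^*\ge\theta_j$, put $e_j=r_j/2$. If it returns the course $c$ of a bad leaf, put $e_j=\theta_j-g(c)$. Otherwise put $e_j=0$. The *error of the search* is $W=\sum_je_j$.

**Lemma 2.** After $j\ge0$ completed scans,
$$g(\hat c)\ge a_j-W,\qquad g^*\le a_j+r_j+\sum_{i\le j}e_i.\tag{7}$$
Moreover, $\mathbb E[W^2]\le C\delta_kr_k^2$ and $\mathbb P(W>0)\le C\delta_k$.

*Proof.* See Appendix A. ∎

Since $a_{j-1}+r_{j-1}=\theta_j+r_j/2$, inequality (7) gives
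$$e_1=\dots=e_{j-1}=0\quad\Longrightarrow\quad g^*\le\theta_j+r_j/2.\tag{8}$$

**Lemma 3.** The bill exceeds $b_k:=C_3K(H-k+1)\,r_k^{-d_C-1}$ with probability at most $C\delta_k$.

*Proof.* Consider scan $j$, and suppose that the earlier scans had no error. By (8), a node of level $h\le j$ that is not bad has a representative with gap at most $r_h$. By (2), each level has at most $N:=CKr_k^{-d_C}$ such nodes.

Call a node *regular* if its parent is the root or is not bad. Each level has at most $BN$ regular nodes. Any other visited node lies below a regular bad node that passed its test, namely its highest bad ancestor below the root. By Lemma 1(c), the expected number of irregular nodes visited is at most
$$\sum_{h<j}BN\,\delta_h^2\cdot2B^{j-h}\le CN\delta_j.$$
Sum this over $j\le k$ and use Markov's inequality and Lemma 2. With probability at least $1-C\delta_k$, we have $W=0$ and there are at most $N$ visits to irregular nodes in total.

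On this event, (6) bounds the bill by
$$3BN\sum_{h\le k}(k-h+1)\pi_h+3N\max_{h\le k}\pi_h.$$
Finally,
$$\pi_h\le C\,\frac{H-h+1}{r_h}\le C\,\frac{H-k+1}{r_k}\,(k-h+1)\Big(\frac23\Big)^{k-h},$$
so the bill is at most $b_k$ for a suitable $C_3$. ∎

We now consider a whole stage. Expectations are conditional on the past at its start, and sums over $t$ run over its rounds. The *mass* of a set of blocks is the sum of their lengths.

Consecutive lengths in a cell differ by a factor of at most two, and $\lambda_1=1$. So if $T_P$ rounds are assigned to $P$, the blocks begun in $P$ have mass at most $3T_P$. All begun blocks together have mass at most $3T$.

Let $\ell_k$ be the least power of two that is at least $2b_k/\varepsilon$. The length of a block is known when its search starts. Lemmas 2 and 3 therefore give, for sums over all begun blocks of level $k$,
$$\begin{aligned}
\mathbb E\sum\lambda W^2&\le CT\delta_kr_k^2,\\
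\mathbb E\sum\lambda\,\mathbf 1\{W>0\}&\le CT\delta_k,\\
\mathbb E\sum\lambda\,\mathbf 1\{\lambda\ge\ell_k,\ \text{timeout}\}&\le CT\delta_k.
\end{aligned}\tag{9}$$
Also, if $Z_t\ge0$ is determined before step 2 of round $t$, then
$$\mathbb E\sum_tZ_t=\frac1{w_k}\,\mathbb E\sum_{t\text{ assigned to level }k}Z_t.\tag{10}$$

Let $W_{k,t}$ be the error of the search that produced $F_{k,t}$, with $W_{k,t}=0$ for a default offer. Put $\omega_t=\max_kW_{k,t}$. By (7),
$$\Theta_t\le f(x_t,\hat c_t)+\omega_t\le f_t^*(x_t)+\omega_t.\tag{11}$$
An offer produced by a block of length $\lambda$ stands for at most $2\lambda$ assigned rounds. Since $r_k^2/w_k=4\varepsilon^23^{H-k}$, (9) and (10) give
$$\mathbb E\sum_t\omega_t^2\le\sum_k\frac{CT\delta_kr_k^2}{w_k}\le CT\varepsilon^2.\tag{12}$$

The next lemma holds whether or not the target $\varepsilon$ is attainable.

**Lemma 4.** The expected regret of stage $H$ is at most $C(A+1)T\varepsilon$.

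*Proof.* Split the regret of a round into $\Theta_t-y_t$ and $f_t^*(x_t)-\Theta_t$.

Consider the first part. By (11), (12) and the Cauchy–Schwarz inequality, the rounds that take no test sample contribute at most $\mathbb E\sum_t\omega_t\le CT\varepsilon$. During a level-$h$ test in scan $j$, step 3 ensures $\Theta_t\le\theta_j+2r_h$. By Lemma 1(a), the test contributes at most $3\pi_h$. The tests run in a block have total price at most $\varepsilon\lambda/2$, so all tests together contribute at most $\frac92T\varepsilon$.

For the second part, say that level $k$ *lags* in round $t$ if $f_t^*(x_t)>F_{k,t}+4r_k$. If level $k$ does not lag, then $f_t^*(x_t)-\Theta_t\le5r_k$. Level $1$ never lags, since $4r_1>1$. Using the level just before the first lagging one, or level $H$ if none lags, we get
$$f_t^*(x_t)-\Theta_t\le5\varepsilon+8\sum_kr_k\mathbf 1\{k\text{ lags in round }t\}.$$

Suppose that round $t$ belongs to a cleared block $i$ of level $k$. The search of block $i+1$ used a catalog containing $\mathcal C_t$. If that search had $W=0$, then (7) and the clearing rule give
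$$f_t^*(x_t)\le F_i+2r_k+r_k+r_k/8,$$
so level $k$ does not lag.

Thus every round assigned to a lagging level lies in an uncleared block or in a block whose successor has $W>0$. With weights $2^{H-k}$, the rounds of uncleared blocks sum to the final debt $D_{\rm end}$. Since $r_k/w_k=4\varepsilon\,2^{H-k}$, (9) and (10) give
$$\mathbb E\sum_t\big(f_t^*(x_t)-\Theta_t\big)\le5T\varepsilon+32\varepsilon\Big(\mathbb E[D_{\rm end}]+CT\sum_k2^{H-k}\delta_k\Big).$$
The last sum is bounded. Also $D_{\rm end}\le AT+2^H\le(A+1)T$, because $r_H\ge T^{-1/2}$. ∎

It remains to show that a stage with an attainable target is seldom abandoned.

**Lemma 5.** There is a constant $C_2$, independent of $A$, such that the largest debt $D_{\max}$ of the stage satisfies
$$\mathbb E[D_{\max}]\le C_2\Big(T+KL_X^p\,\varepsilon^{-(q+2)}(1+V/\varepsilon)\Big).$$

*Proof.* Fix a cell $P$ of level $k$ and put $\Gamma=3^{H-k}$. Let $\nu(\lambda)$ count its timeouts at length $\lambda$, and put $O_P=\sum_{\lambda\ge\ell_k}\lambda\,\nu(\lambda)$.

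*Long blocks.* A maximal run of consecutive blocks of length $\lambda\ge2$ contains at most $\Gamma$ blocks. It starts with a doubling from $\lambda/2$ or a halving from $2\lambda$. There are at most $\nu(\lambda)$ halvings from $2\lambda$, so there are at most $\nu(\lambda/2)+\nu(\lambda)$ such runs. Hence the blocks longer than $\ell_k$ have mass at most $3\Gamma O_P$. Consequently,
$$\text{any }n\text{ begun blocks of }P\text{ have mass at most }n\ell_k+3\Gamma O_P.\tag{13}$$

*Timeouts.* Between two timeouts at length $\lambda$ there is a halving from $2\lambda$. That halving ends a run of $2\lambda\Gamma$ assigned rounds, and these runs are disjoint. Hence the timed-out blocks have mass
$$\sum_{\lambda<\ell_k}\lambda\,\nu(\lambda)+O_P\le\ell_k+\frac{T_P}{2\Gamma}+O_P.\tag{14}$$

*Stalls.* Since $n_h\le\pi_h/\varepsilon$, a block of length $\lambda$ takes at most $\lambda/2$ test samples. So in at least half of the rounds of a stalled block, $\Theta_t>\theta_j+2r_j$ for the current scan $j$.

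Suppose that such a block has $W=0$, and that $f_t^*(x_P)$ rises by at most $r_k$ during it. By (8) and (11),
$$\Theta_t\le\theta_j+r_j/2+9r_k/8+\omega_t.$$
Hence $\omega_t>r_k/4$ in at least half of its rounds. Over all cells of level $k$, these blocks have mass at most $32r_k^{-2}\sum_t\omega_t^2$. In $P$, at most $V_P/r_k$ blocks see a rise of more than $r_k$.

*Uncleared blocks.* Call a completed block *sound* if it succeeded with $W=0$, and *unsound* otherwise. An unsound block has $W>0$, timed out, or stalled with $W=0$.

Let $g_i^*$ be the value of $g^*$ for block $i$. Suppose that blocks $i-1$ and $i+1$ are sound and that $g_{i+1}^*-g_{i-1}^*\le r_k$. By (7), the output value of block $i+1$ is at most
$$g_{i+1}^*\le g_{i-1}^*+r_k\le F_i+2r_k,$$
so block $i$ is cleared. At any moment, therefore, a begun but uncleared block $i$ is of one of three kinds:

- it is the first block or one of the last two begun;
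- it satisfies $g_{i+1}^*-g_{i-1}^*>r_k$;
- it is adjacent to an unsound block.

There are at most $3+2V_P/r_k$ blocks of the first two kinds. The third kind has at most four times the mass of the unsound blocks.

Combine this with (13), (14) and the bound on stalls. At every moment, the uncleared blocks of level $k$ have mass at most
$$C\Big[\ell_k\sum_P\Big(1+\frac{V_P}{r_k}\Big)+\frac T\Gamma+\Gamma\sum_PO_P+\sum\lambda\mathbf 1\{W>0\}+r_k^{-2}\sum_t\omega_t^2\Big].$$
By (3), (9) and (12), this has expectation at most
$$C\big[\ell_kM_k(1+V/\varepsilon)+T(4/9)^{H-k}\big].$$
Since $q+1\ge2$,
$$\ell_kM_k\le CKL_X^p\,\frac{H-k+1}{\varepsilon\,r_k^{q+1}}\le CKL_X^p\,\varepsilon^{-(q+2)}(H-k+1)(4/9)^{H-k}.$$
Multiply by $2^{H-k}$ and sum over $k$. The series $\sum_{i\ge0}(i+1)(8/9)^i$ converges, which proves the lemma. ∎

**Theorem 1.** Suppose that Assumptions 1–3 hold, that the growth is at most $V$, and that $S\ge C_0\ln T$. Then AHT uses at most $S$ bits, and
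$$\mathbb E[R(T)]\le C\Big[(KL_X^p)^{\frac1{q+2}}\,T^{\frac{q+1}{q+2}}+(VKL_X^p)^{\frac1{q+3}}\,T^{\frac{q+2}{q+3}}+L_XT\Big(\frac{\ln S}S\Big)^{1/p}\Big].$$

*Proof.* The storage claim is Lemma 6. Put
$$\varepsilon_*=\max\Big\{(2KL_X^p/T)^{\frac1{q+2}},\ (2VKL_X^p/T)^{\frac1{q+3}},\ r_{H_0}\Big\}.$$
By (4) and (5), it suffices to bound the regret for the delayed catalogs by $CT\varepsilon_*$. We may assume that $\varepsilon_*<1$.

Let $H_*$ be the largest $H\le H_0$ with $r_H\ge\varepsilon_*$. Then $r_{H_*}\le\frac32\varepsilon_*$. For $1\le H\le H_*$, Lemma 5 gives $\mathbb E[D_{\max}]\le2C_2T$. By Markov's inequality and $A=4C_2$, each such stage is abandoned with conditional probability at most $1/2$. So stage $H_*-i$ is reached with probability at most $2^{-i}$.

Lemma 4 holds trivially for stage $0$. The expected regret is therefore at most
$$CT\Big(\sum_{H>H_*}r_H+r_{H_*}\sum_{i\ge0}2^{-i}(3/2)^i\Big)\le CT\varepsilon_*.\qquad∎$$

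*Remark 1:* Take $S$ large enough that the last term is dominated. For $V=0$, the setting of [1], the regret is
$$O\Big(T^{\frac{d_X+\alpha(d_C+1)}{d_X+\alpha(d_C+2)}}\Big).$$
For $V=1$, the middle term is exactly (1) without its logarithm, including the power of $L_X$.

## V. Regret Lower Bound

In the lower bounds, $d_X,\alpha,L_X,k_1,m,d_C$ and $K\ge44k_1^{d_C+1}$ are fixed. The constants $\kappa>0$ and those in $\Theta(\cdot)$ may depend on them.

We use the condition $2m^{d_C+1}\ge1$, which says that the tree's dimension $1/\log_2(1/m)$ is at least $d_C+1$. For example, a cube with $d'$ features, halved along each coordinate in turn, has $m=2^{-1/d'}$. The condition then reads $d'\ge d_C+1$.

**Theorem 2.** Let $V\in[0,1]$. Suppose that $2m^{d_C+1}\ge1$, or that $V=0$ and $2m^{d_C}\ge1$. For every algorithm, even with unlimited storage, there is an instance satisfying Assumptions 1–3, with growth at most $V$, on which
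$$\mathbb E[R(T)]\ge\kappa\Big(T^{\frac{q+1}{q+2}}+V^{\frac1{q+3}}T^{\frac{q+2}{q+3}}\Big).$$
The contexts are i.i.d. and the upload schedule is fixed in advance.

*Proof.* See Appendix B. ∎

*Remark 2:* At accuracy $\varepsilon$, the hard instance uploads about $V/\varepsilon$ generations of courses, each slightly better than the last. Only the most recent generations are near-optimal, so $d_C$ does not increase. Yet every generation must be searched anew.

## VI. Storage Complexity

**Lemma 6.** Let $H_0\ge1$ and $u=L_X/r_{H_0}$. AHT can be run with $C_1u^p\ln u+C\ln T$ bits. In particular, it uses at most $S$ bits if $S\ge C_0\ln T$. (For $H_0=0$ it needs no storage.)

*Proof.* A stage has $\sum_{k\le H}M_k\le Cu^p$ cells.

A scan needs no stack. All ancestors of the current node have passed, so its address and the database determine the next node. The random passed leaf test is chosen by reservoir sampling [20]: the $s$-th pass replaces a stored address with probability $1/s$. That address affects no recommendation before the scan ends, so this has the same law as a draw made at the end.

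By (6), the bill of any search is at most $C^H$. A block length doubles only after a timeout, so all lengths are at most $4C^H/\varepsilon$. Each value $a_j$ is specified by $j$ answers, and each stored course by a node address. The rewards are binary.

A cell therefore keeps a bounded number of addresses, values and counters, each of $O(H)$ bits. It also keeps the index of its search's catalog, which takes at most $M_{H_0}/r_{H_0}+1$ values. This is $O(\ln u)$ bits per cell. The clock, the stage and the debt take $O(\ln T)$ bits. ∎

**Theorem 3.** Let $d_C>0$, $2m^{d_C}\ge1$ and $S\ge2$. For every algorithm using $S$ bits, there is an instance satisfying Assumptions 1–3, with a fixed catalog and i.i.d. contexts, on which
$$\mathbb E[R(T)]\ge\kappa\,T(\ln S/S)^{1/p}.$$
This holds even if the clock and a random tape are free. For $d_C=0$ the bound is $\kappa\,TS^{-1/p}$.

*Proof.* Use the instances of Appendix B with one phase. For $\varepsilon=m^n$ they have $G\ge\varepsilon^{-p}$ equally likely contexts and $N\ge\max\{2,\varepsilon^{-d_C}\}$ courses, where $N$ is a power of two. Each context has an independent, uniformly random best course. Every other course has gap at least $\varepsilon/16$. The database does not depend on the best courses.

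Fix the round and the random tape. Each of the $2^S$ states determines a map from contexts to courses. By the Chernoff bound, a fixed map is correct on at least $3G/4$ contexts with probability at most
$$\exp\big(-G\,\mathrm{kl}(\tfrac34,\tfrac1N)\big)\le N^{-G/6}.$$
Here $\mathrm{kl}$ is the Bernoulli relative entropy. We used $\mathrm{kl}(\frac34,\frac12)>0.13$ and, for $N\ge4$, $\mathrm{kl}(\frac34,\frac1N)\ge\frac34\ln N-0.57$.

Suppose that $G\log_2N\ge6(S+1)$. Then, with probability at least $1/2$, all $2^S$ maps are wrong on at least a quarter of the contexts. The new context is independent of the state and of the best courses. So every round has expected regret at least $\varepsilon/128$.

To finish, take the least $n$ with $\varepsilon^{-p}\max\{1,d_C\log_2(1/\varepsilon)\}\ge6(S+1)$. ∎

**Corollary 1.** Let $d_C>0$ and $S\ge C_0\ln T$, and assume the conditions of Theorem 2. The minimax regret of $S$-bit algorithms on catalogs of growth at most $V$ is
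$$\Theta\Big(T^{\frac{q+1}{q+2}}+V^{\frac1{q+3}}T^{\frac{q+2}{q+3}}+T\big(\tfrac{\ln S}S\big)^{1/p}\Big),$$
uniformly in $T$, $V$ and $S$.

*Remark 3:* Under these conditions, the storage listed for AHT in Table I is necessary as well as sufficient for the listed regret, including the factor $\ln T$.

**Table I. Theoretical Comparison**

| Algorithm | Catalog | Regret | Storage |
|---|---|---|---|
| RHT [1] | fixed | $O\big(T^{\frac{q+2}{q+3}}(\ln T)^{\frac1{q+3}}\big)$ | $O(T)$ nodes |
| Contextual zooming [6] | fixed | $\widetilde O\big(T^{\frac{q+1}{q+2}}\big)$ | $O\big(T^{\frac q{q+2}}\big)$ balls |
| AHT | fixed | $O\big(T^{\frac{q+1}{q+2}}\big)$ | $O\big(T^{\frac p{q+2}}\ln T\big)$ bits |
| AHT | arbitrary uploads | $O\big(T^{\frac{q+2}{q+3}}\big)$ | $O\big(T^{\frac p{q+3}}\ln T\big)$ bits |

## VII. Conclusion

We have determined, up to constants, how the regret of tree-based contextual recommendation depends on the horizon, the growth of the catalog and the storage. One algorithm attains this rate without knowing the growth or the near-optimality dimension.

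In two cases Theorem 1 holds but we do not prove it optimal. For $d_C=0$, the upper and lower storage terms differ by a factor $(\ln S)^{1/p}$. For trees of dimension below $d_C+1$, we have no matching lower bound for the growth term.

## Appendix A: Proof of Lemma 2

The value $a_j$ and the course $\hat c$ change only at a YES. At that point $g(\hat c)\ge\theta_j-r_j/2-e_j=a_j-e_j$.

The upper endpoint $a_j+r_j$ starts at $1$ and is unchanged by a YES. A NO lowers it by $r_j/2$, to $\theta_j$, and then either $g^*<\theta_j$ or $e_j=r_j/2$. Induction gives (7).

We now bound $\mathbb E[e_j^2]$, conditionally on the start of scan $j$.

*A wrong NO.* If $g^*\ge\theta_j$, Assumption 2 makes every node on the path to an optimal course good. A NO requires that one of its inner nodes fails or that its leaf is dropped. Dropping requires that, for some $n$, more than half of the leaf's first $n$ tests fail. By Lemma 1(b), a NO has probability at most
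$$\sum_{h<j}\delta_h^2+\sum_{n\ge1}2^n\delta_j^n\le5\delta_j.$$

*A wrong YES.* Put $\xi_i=\Delta^2$ if the $i$-th leaf test is passed by a bad leaf with deficit $\Delta$. Put $\xi_i=0$ otherwise, including when that test is never completed. The returned course comes from a uniformly chosen pass, so (6) gives
$$\mathbb E\big[e_j^2\mathbf 1\{\text{YES}\}\big]\le3\,\mathbb E\sup_{n\ge1}\frac1n\sum_{i\le n}\xi_i.$$

Let $\mathbb E_{i-1}$ denote expectation given the past at the end of leaf test $i-1$, or at time $T$ if that test never ends. By Lemma 1(c), with $z=4\Delta^2/r_j^2$,
$$\mathbb E_{i-1}[\xi_i^2]\le\frac{r_j^4}{16}\sup_{z\ge1}z^2\delta_j^{2z}=\sigma^2,\qquad\text{where }\sigma=\frac{r_j^2\delta_j}4.$$
In particular, $\mathbb E_{i-1}[\xi_i]\le\sigma$.

The martingale $Z_n=\sum_{i\le n}(\xi_i-\mathbb E_{i-1}[\xi_i])/i$ satisfies $\mathbb E[Z_n^2]\le2\sigma^2$. Doob's $L^2$ inequality gives $\mathbb E\sup_n|Z_n|\le3\sigma$. By summation by parts,
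$$\frac1n\sum_{i\le n}\xi_i\le\sigma+Z_n-\frac1n\sum_{i<n}Z_i\le\sigma+2\sup_i|Z_i|.$$
Hence $\mathbb E[e_j^2\mathbf 1\{\text{YES}\}]\le21\sigma$. This bound does not depend on the number of leaves, which is why no logarithm appears.

Together, the two cases give $\mathbb E[e_j^2]\le7\delta_jr_j^2$. By Minkowski's inequality,
$$\|W\|_2\le\sum_{j\le k}r_j\sqrt{7\delta_j}\le r_k\sqrt{7\delta_k}\sum_{i\ge0}(3/8)^i.$$
Finally, $W>0$ implies $W\ge r_k/2$, so Markov's inequality gives $\mathbb P(W>0)\le C\delta_k$. ∎

## Appendix B: Proof of Theorem 2

Write $d=d_C$ and $\beta=\log_2(1/m)$. Fix an integer $n\ge0$ and put $\varepsilon=m^n$ and $\eta=\varepsilon/16$.

*Courses.* Suppose first that $(d+1)\beta\le1$. Then $s_h=\lfloor(d+1)\beta h\rfloor$ increases in steps of $0$ or $1$. So there are disjoint sets $I,J$ of positive integers whose intersections $I_h,J_h$ with $\{1,\dots,h\}$ satisfy $|J_h|=\lfloor s_h/(d+1)\rfloor$ and $|I_h|=s_h-|J_h|$. It follows that
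$$d\beta h-1\le|I_h|\le d\beta h+1,\qquad\beta h-2\le|J_h|\le\beta h.$$

A course is a binary sequence that vanishes outside $I_n\cup J_n\cup\{n+1\}$. The nodes of depth $h$ are the prefixes of length $h$. The *quality* $\varphi(c)\in[0,1)$ is the binary fraction formed by the digits of $c$ in $J_n$. Qualities are multiples of $\zeta=2^{-|J_n|}\in[\varepsilon,4\varepsilon]$. Each quality is shared by $N=2^{|I_n|+1}\ge\max\{2,\varepsilon^{-d}\}$ courses.

Let $Q=\max\{1,\lfloor V/(4\varepsilon)\rfloor\}$, so that $Q\le1/\zeta$. Divide time into phases $i=0,\dots,Q-1$ of length $\lceil T/Q\rceil$, truncated at $T$. In phase $i$ the catalog consists of the courses of quality at most $i\zeta$.

If $V=0$ and only $d\beta\le1$ is assumed, take instead $|I_h|=\lfloor d\beta h\rfloor$, $J=\emptyset$, $\varphi\equiv0$ and $Q=1$.

*Rewards.* Contexts are i.i.d. uniform on a grid of $G\ge\varepsilon^{-p}$ points with spacing $\eta^{1/\alpha}$. For each phase $i$ and grid point $z$, independently choose a uniformly random course $c_{i,z}$ of quality $i\zeta$. Rewards are Bernoulli with mean
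$$f(x,c)=\frac14+\frac{\varphi(c)}8+\max_{(i,z):\,c_{i,z}=c}\big(\eta-\|x-z\|^\alpha\big)^+\in\Big[\frac14,\frac12\Big],$$
where an empty maximum is zero. In phase $i$ at context $z$, every available course other than $c_{i,z}$ has gap at least $\eta$. Representatives are chosen independently of the $c_{i,z}$.

*The assumptions.* Assumption 1 holds with constant $1$. Each new phase raises $f_t^*$ by exactly $\zeta/8$, so the growth is at most $V$.

Two distinct courses can share a depth-$h$ node only if $h\le n$. Their qualities then differ by at most $4m^h$, so their means differ by at most $m^h/2+\eta\le m^h$. This gives Assumption 2.

For $h\le n$, the courses with gap at most $k_1m^h$ have qualities in an interval of length $(8k_1+1)m^h$. This leaves at most $8k_1+3\le11k_1$ choices for their digits in $J_h$. There are at most $2m^{-dh}$ choices for the digits in $I_h$. For $h>n$, the count is at most twice the count at depth $n$. So at every depth it is at most $44k_1m^{-dh}\le K(k_1m^h)^{-d}$, which gives Assumption 3.

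*The regret.* We use the change-of-measure argument of [21]. Fix a round $t$ in phase $i$, a grid point $z$, and all hidden courses except $c_{i,z}$. Let $\mathbb P_c$ be the law of the history before $t$ when $c_{i,z}=c$. Let $\mathbb P_0$ be its law when the term $(i,z)$ is deleted from $f$.

A course $c$ of quality $i\zeta$ is unavailable before phase $i$. Let $T_c$ count the rounds of phase $i$ before $t$ in which $c$ was recommended at context $z$. The chain rule and the inequality $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$ give
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_c)\le6\eta^2\,\mathbb E_0[T_c].$$
Also $\sum_c\mathbb E_0[T_c]\le T/(QG)$, and $x_t$ is independent of the history. By the Pinsker and Jensen inequalities,
$$\frac1N\sum_c\mathbb P_c(c_t=c\mid x_t=z)\le\frac1N+\sqrt{\frac{3\eta^2T}{QGN}}.$$
If $\varepsilon^2T\le QGN$, the right side is at most $3/4$. The expected regret, averaged over the hidden courses, is then at least $T\eta/4$.

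Now $QGN\ge\varepsilon^{-q}\max\{1,V/(8\varepsilon)\}$. The condition therefore holds whenever
$$\varepsilon\le\max\Big\{T^{-\frac1{q+2}},\ \big(V/(8T)\big)^{\frac1{q+3}}\Big\}.$$
For the least such $n$, the value $\varepsilon$ is at least $m$ times this maximum. ∎
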